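# Entropy Matters for Dimension, Too: Sparse Random Embeddings versus All Linear Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Skorski showed that data of high Rényi entropy can be embedded by very sparse matrices into dimension $\Theta(\epsilon^{-2}\log(1/\delta))$. This paper determines how far that dimension can be lowered by *any* random linear map, when $\delta$ is below an absolute constant and the ambient dimension is large.

We give a formula for the optimal dimension, tight up to constant factors in the dimension and in $\epsilon$. It covers every class of unit vectors that is closed under permutations and sign changes and contains the basis vectors and one well-spread vector. On the class generated by a single well-spread vector, the usual sparse sign matrix with the right sparsity is optimal. For vectors whose Rényi entropy of a given order is at most $h$, where $\log(4\log(1/\delta))\le h\le\log(1/\epsilon)$, we obtain a closed form. For Shannon entropy, the sign matrix with any fixed sparsity can lose a factor of order $\log(1/\epsilon)/\log\log(1/\epsilon)$.

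The proofs rest on three tools:

(a) a collision inequality for the columns of an arbitrary matrix,
(b) an amplification inequality that turns small errors into large ones,
(c) a tail bound for stacked sparse matrices.

**2012 ACM Subject Classification** Theory of computation → Random projections and metric embeddings

**Keywords and phrases** Random Embeddings, Lower Bounds, Rényi Entropy, Feature Hashing

## 1 Introduction

The lemma of Johnson and Lindenstrauss [10] provides, for a distortion $\epsilon$ and a failure probability $\delta$, a random $m\times n$ matrix $A$ such that every unit vector $x$ satisfies

$$\Pr\big[\,\big|\|Ax\|_2^2-1\big|>\epsilon\,\big]\le\delta. \tag{1}$$

With $d=\log(1/\delta)$, a matrix of scaled random signs achieves this with $m=O(d\epsilon^{-2})$ rows [1], and $O(d/\epsilon)$ nonzero entries per column suffice [12]. For large $n$, no distribution does with fewer rows on the whole sphere [9, 11].

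On real data even feature hashing [18], which has one nonzero entry per column, often works well. Freksen, Kamma and Larsen [6] and Jagadeesan [8] explained this by the ratio $\|x\|_\infty/\|x\|_2$. Skorski [17] replaced the ratio by a quantity close to the Rényi entropy of order $d/2$ of the distribution $(x_i^2)$. In his theorem more entropy allows a sparser matrix, while the dimension remains $\Theta(d\epsilon^{-2})$. Once the data is restricted, however, the lower bounds for the whole sphere no longer justify that dimension. This raises the question:

$$\textbf{Given the structure of the data, how few rows can any linear map use?}$$

Existing results leave two gaps.

1. **Lower bounds restrict either the data or the matrix.** The bounds in [9, 11] cover all matrices but use worst-case vectors. The data-dependent bounds in [6, 8] concern sparse sign matrices only. Skorski [17] asks what happens for non-Rademacher matrices.

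2. **Savings in dimension are known in special cases.** Hashing can use $o(\epsilon^{-2})$ counters on Zipfian data [4] and on vectors of small $\ell_1$ norm [13]. These results do not say which data allow such savings, or whether another matrix would save more.

## 2 Our Contribution

We address both gaps with a lower bound for all random matrices and a sparse construction that matches it.

### 2.1 The Optimal Dimension

A *data class* is a set $\mathcal X$ of unit vectors in $\mathbb R^n$ that contains the basis vectors and is closed under permutations and sign changes of coordinates. The smallest class containing $z$ is denoted $\langle z\rangle$. Let $m^*(\mathcal X,\epsilon)$ be the least number of rows of a random matrix satisfying (1) for each $x\in\mathcal X$. The dependence on $\delta$ is left implicit.

Put $k=\lfloor d\rfloor$. A unit vector is *$\theta$-spread* if, after deleting its $2k$ largest entries in magnitude, the remaining squares sum to at least $\theta>0$. For real $s\ge1$ define the *cost*

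$$M_s(x,\epsilon)\triangleq s^2\sum_{i<j}\Phi\Big(\frac{|x_ix_j|}{s\epsilon}\Big),\qquad \Phi(c)\triangleq\bar c\,(e^{d\bar c}-1),\quad \bar c=\min(c,1). \tag{2}$$

With $\pi$ ranging over probability measures on $[1,\infty)$, let

$$M(\mathcal X,\epsilon)\triangleq\inf_\pi\ \sup_{x\in\mathcal X}\int M_s(x,\epsilon)\,d\pi(s). \tag{3}$$

Our matrices are a weighted form of the constructions of Kane and Nelson [12].

> **Algorithm 1** Stacked Sparse Projections.
>
> **Data:** blocks $r$ with $m_r$ rows, sparsity $s_r$ and weight $t_r>0$, where $\sum_r s_rt_r=1$
>
> **Result:** a matrix $A$ with $\sum_r m_r$ rows and $n$ columns
>
> - independently for each column and block, choose $s_r$ distinct rows of the block at random
> - fill the chosen positions with $\pm\sqrt{t_r}$, using independent random signs

With a single block this is the matrix studied in [8, 17]. We call it the *sparse sign matrix*.

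**Theorem 1.** *There is an absolute constant $\delta_0>0$ such that the following holds for $\delta\le\delta_0$, $0<\epsilon\le1/2$, and every data class $\mathcal X$ with a $\theta$-spread member.*

*(a) If the members of $\mathcal X$ have at most $\sqrt{\delta n}$ nonzero entries, then*
$$m^*(\mathcal X,\epsilon)=\Omega\big(\min\{M(\mathcal X,8\epsilon),\ \theta^2d\epsilon^{-2}\}\big).$$

*(b) If $M(\mathcal X,\epsilon/30)\le\theta^2d\epsilon^{-2}$, then Algorithm 1 satisfies (1) on $\mathcal X$ with $O(M(\mathcal X,\epsilon/30))$ rows.*

*In particular, under the assumption of (a),*
$$\Omega(\theta^2)\cdot M(\mathcal X,8\epsilon)\ \le\ m^*(\mathcal X,\epsilon)\ \le\ O(\theta^{-2})\cdot M(\mathcal X,\epsilon/30). \tag{4}$$
*The upper bound in (4) needs no restriction on the supports.*

**Remark 2 (Intuition).** At sparsity $s$, two columns share $s^2/m$ rows on average. Each shared row causes an error of about $c\epsilon$, where $c=|x_ix_j|/(s\epsilon)$. Errors with $c\ge1$ must be avoided altogether, and $\Phi$ charges them about $1/\delta$. Errors with $c\le1/d$ add up like Gaussians, and $\Phi$ charges them about $dc^2$. Part (a) says that an arbitrary matrix pays these charges for some mixture $\pi$ of sparsities.

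**Remark 3 (The Assumptions).** Some lower bound on $n$ is needed, since $m^*\le n$. Spread with constant $\theta$ is essentially the assumption made in [17, Remark 4], and we require it of only one vector in the class.

It cannot be dropped. When $m$ is a power of $4$, there are $m/2+1$ mutually unbiased bases in $\mathbb R^m$ [3]. Drawing columns independently from their union gives (1) for all $2$-sparse vectors, with $\epsilon=m^{-1/2}$ and $\delta=2/m^2$. Thus $m^*\le\epsilon^{-2}$ for this class, whereas $M(\mathcal X,8\epsilon)\ge\min\{1/(2\delta),\,d/(256\epsilon^2)\}=\Omega(d\epsilon^{-2})$.

Write $H_\alpha(x)=\frac1{1-\alpha}\log\sum_{x_i\ne0}|x_i|^{2\alpha}$ for the Rényi entropy of $(x_i^2)$, with $H_1$ the Shannon entropy. The first consequence concerns individual vectors.

**Corollary 4.** *Let $\delta\le\delta_0$ and $\epsilon\le1/480$, and let the unit vector $z$ have at most $\sqrt{\delta n}$ nonzero entries.*

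*(a) Suppose that $z$ is $\theta$-spread and that some random matrix with $m$ rows satisfies (1) on $\langle z\rangle$. Then a sparse sign matrix with $O(m/\theta^2)$ rows and a suitable sparsity does so with distortion $240\epsilon$.*

*(b) If $H_2(z)\ge\log\max(1/\epsilon,8d)$, then $m^*(\langle z\rangle,\epsilon)=\Theta(d\epsilon^{-2})$.*

For $s=1$, the theorem of [17] asks for entropy at least $\log(d/\epsilon)-O(1)$. Part (b) shows that for small $\epsilon,\delta$ its dimension is then optimal on *each* such vector, against all linear maps. Below entropy $\log(1/\epsilon)$ the dimension can be improved, by the following amount.

**Theorem 5.** *Let $\alpha\ge0$, $\delta\le\delta_0$, $L=\log(1/\epsilon)$, $\log(4d)\le h\le L$ and $n\ge\epsilon^{-4}/\delta$. Let $\mathcal X$ be the class of all unit vectors with $H_\alpha(x)\le h$. Define*
$$\mu=\frac{e^{2(1-\alpha)h}-1}{e^{2(1-\alpha)L}-1},\qquad \ell=\begin{cases}\min\{L,\frac1{1-\alpha}\}&\alpha<1\\ L&\alpha\ge1,\end{cases}$$
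*with $\mu=h/L$ for $\alpha=1$. Then, with constants independent of $\alpha$:*

*(a) the optimal dimension is*
$$m^*(\mathcal X,\epsilon)=\Theta\Big(\epsilon^{-2}\min\Big\{d,\ \mu\Big(d+\frac1{\delta\ell}\Big)\Big\}\Big);$$

*(b) the sparse sign matrix with the best fixed sparsity needs $\Theta(\epsilon^{-2}\min\{d,\mu/\delta\})$ rows.*

The main cases are listed below, with $K=e^h$.

| Order | Data | Optimal dimension, up to constants |
|---|---|---|
| $\alpha=0$ | at most $K$ nonzero entries | $\min\{d/\epsilon^2,\ K^2/\delta\}$ |
| $\alpha=1/2$ | $\ell_1$ norm at most $\sqrt K$ | $\min\{d/\epsilon^2,\ K/(\epsilon\delta)\}$ |
| $\alpha=1$ | Shannon entropy at most $h$ | $\epsilon^{-2}\min\{d,\ hd/L+h/(\delta L^2)\}$ |
| $\alpha\ge1+1/h$ | $H_\alpha\le h$ | $d/\epsilon^2$ |

**Remark 6 (Non-Rademacher Matrices).** As far as dimension is concerned, these results answer the question from [17]. Other matrices gain only constants on a single spread vector, and on entropy classes of a fixed order $\alpha\ne1$. At the Shannon order they gain more. For $\delta=1/L$ and $h=\log(4d)$, the ratio of (b) to (a) is $\Theta(L/\log L)$. The gain comes from stacking blocks with entries of different magnitudes.

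**Remark 7 (Comparison with Previous Bounds).** The upper bound $K^2/\delta$ is the birthday bound, and $K/(\epsilon\delta)$ follows from [13, Lemma 3] by Markov's inequality. To our knowledge the matching lower bounds for all matrices are new, as are the Shannon case and formula (4). The first row also refines [9, 11]: within the range of Theorem 5, the full dimension $d\epsilon^{-2}$ is already forced by vectors with about $\max(d,\sqrt{\delta d}/\epsilon)$ nonzero entries.

### 2.2 Techniques of Independent Interest

#### 2.2.1 Collisions in an Arbitrary Matrix

Call a column of $A$ *long* if its squared norm is at least $1/2$. Let $\tau(p,q)$ be the absolute cosine of the angle between columns $p$ and $q$ if both are long, and $0$ otherwise. Throughout, $p_1,p_2,\dots,q_1,q_2,\dots$ are independent uniform column indices, independent of $A$.

Rank arguments [19, 2] force $\tau^2$ to be of order at least $1/m$ on average. This alone is too weak for us, because a few exceptional columns may carry the whole average. The next lemma extracts a part of the average that is shared evenly among the columns.

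**Lemma 8.** *Suppose that each column of the random $m\times n$ matrix $A$ is long with probability at least $3/4$. There is a measure $\nu$ on $(0,1]$, of total mass between $1/2$ and $1$, with the following property. For every finite family of measurable functions $f_{il}:[0,1]\to[0,1]$ with $f_{il}(\tau)\le\lambda_{il}\tau^2$,*
$$\mathbb E\min\Big(1,\sum_{i,l}f_{il}(\tau(p_i,q_l))\Big)\ \ge\ \frac{\sum_{i,l}\int f_{il}(\tau)\,\tau^{-2}\,d\nu(\tau)}{2m+\sum_{i,l}\lambda_{il}}.$$
*Moreover, $\nu(B)\le m\,\mathbb E[\tau^2\mathbf 1\{\tau\in B\}]$ for Borel sets $B$, where $\tau=\tau(p_1,q_1)$.*

Counting nearly parallel columns is familiar from lower bounds on sparsity [16]. Here the matrix need not be sparse, and $1/\tau$ plays the role of the sparsity.

#### 2.2.2 From Small Errors to Large Errors

A sorted vector dominates $b$ disjoint copies of a thinned version of itself. If one copy often produced an error $\epsilon/r$, then $r$ copies would produce an error $\epsilon$ too often.

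**Lemma 9.** *Let $x_1\ge x_2\ge\dots\ge0$ be a unit vector with at most $\sqrt{\delta n}$ nonzero entries, and let $A$ satisfy (1) on $\langle x\rangle$. Put*
$$Q_b(x)=\sum_{i\text{ odd}}\sum_{l\ge1}x_i^2\,x_{2bl}^2\,\tau(p_i,q_l)^2.$$
*Then $\Pr[Q_b(x)\ge4\epsilon^2/r^2]\le216\,e^{-d/r}$ for all integers $1\le r\le b$.*

Like [17, Lemma 6], the proof passes from a quadratic form to a bilinear one. We work with tails because an arbitrary embedding need not have useful moments.

#### 2.2.3 Tails of Stacked Projections

**Lemma 10.** *Let $\delta\le\delta_0$, let $A$ be sampled by Algorithm 1, and put $\kappa_r=s_r^2/m_r$. If a unit vector $x$ satisfies*
$$\sum_r\kappa_r\le\delta\qquad\text{and}\qquad\sum_r\kappa_r\sum_{i<j}\Phi\big(t_r|x_ix_j|/\epsilon\big)\le\tfrac14,$$
*then $\Pr[\,|\|Ax\|_2^2-1|>30\epsilon\,]\le\delta$.*

The condition resembles Latała's criterion for independent sums [14]. The proof separates errors by size, in the manner of Fuk and Nagaev [7].

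### 2.3 Proof Outline

For the lower bound we cut $\nu$ at its median. Applied to the lower half, Lemmas 8 and 9 bound a truncated variance of the error. That bound controls the denominator in Lemma 8. A second application, to the upper half, then bounds the rate of errors of each size $\epsilon/b$. Summing over $b$ gives the cost (2), averaged over $s=1/\tau$.

For the upper bound we round a near-optimal $\pi$ to block weights and use Lemma 10. Theorem 5 follows by evaluating (3).

### 2.4 Organization

Section 3 collects auxiliary facts, Section 4 proves the three lemmas, and Section 5 lists open problems. Appendix A completes Theorem 1 and Corollary 4, and Appendix B proves Theorem 5.

## 3 Preliminaries

### 3.1 Basic Notation

Logarithms are natural. The symbols $\lesssim,\gtrsim,O,\Omega,\Theta$ hide absolute constants. We choose $\delta_0$ small, so $d$ exceeds any constant required below. By symmetry, members of a data class are taken sorted, $x_1\ge x_2\ge\dots\ge0$, and padded with zeros. For a function $F$ and an integer $b\ge1$ we write
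$$\Sigma_b(F,x)=\sum_{i\text{ odd}}\sum_{l\ge1}F(x_ix_{2bl}).$$

### 3.2 Auxiliary Functions

The first proposition is immediate from (2) and the exponential series.

**Proposition 11.** *The function $\Phi$ is nondecreasing, and $d\bar c^2\le\Phi(c)\le d\bar c^2+e^d\bar c^3$. Also $\Phi(c)\le2dc^2$ for $c\le1/d$, and $e^d/2\le\Phi(1)\le e^d$. Consequently $M_{s'}\le(s'/s)^2M_s$ for $s'\ge s$, and taking $s$ large gives $M(\mathcal X,\epsilon)\le d\epsilon^{-2}$.*

**Proposition 12.** *If $F:[0,1]\to[0,1]$ is nondecreasing and $F(0)=0$, then*
$$b\,\Sigma_b(F,x)\le\sum_{i<j}F(x_ix_j)\le4b\,\Sigma_b(F,x)+2b^2.$$

*Proof.* The $b$ even indices $j\in(2b(l-1),2bl]$ have $x_j\ge x_{2bl}$, which gives the left inequality. For the right one, at most $2b^2$ pairs have $j<2b$. In the other pairs, round $i$ down to an odd number and $j$ down to a multiple of $2b$. This map is at most $4b$-to-one and does not decrease $x_ix_j$. ∎

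For $\beta=1-\alpha\in[-1,1]$ let $g(y)=\int_0^ye^{\beta t}\,dt$.

**Proposition 13.** *The following hold.*

*(i) $g(y+a)=g(a)+e^{\beta a}g(y)$.*

*(ii) $g(Y)\le\frac43e^{Y-y}g(y)$ for $Y\ge y\ge\log4$.*

*(iii) $\sum_{x_i\neq0}x_i^2\,g(\log x_i^{-2})=g(H_\alpha(x))$ for unit vectors $x$.*

*Proof.* Parts (i) and (iii) are direct computations. For (ii), the ratio
$$\frac{g(Y)}{g(y)}=1+\frac{\int_y^Ye^{\beta(t-y)}dt}{\int_0^ye^{\beta(t-y)}dt}$$
increases with $\beta$. At $\beta=1$ it equals $(e^Y-1)/(e^y-1)\le\frac43e^{Y-y}$. ∎

### 3.3 Probabilistic Techniques

**Proposition 14** (Welch bound [19]). *Unit vectors $a_1,\dots,a_N\in\mathbb R^m$ satisfy $\sum_{p,q}\langle a_p,a_q\rangle^2\ge N^2/m$.*

**Proposition 15** (Contraction principle [15, Theorem 4.4]). *For independent symmetric $X_j$ and $|\lambda_j|\le1$, we have $\Pr[|\sum\lambda_jX_j|>t]\le2\Pr[|\sum X_j|>t]$.*

**Proposition 16** (Freedman's inequality [5]). *Let $D_j$ be martingale differences with $|D_j|\le R$, and let $V$ be the sum of their conditional variances. Then*
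$$\Pr\Big[\Big|\sum D_j\Big|\ge a,\ V\le v\Big]\le2\exp\Big(-\frac{a^2}{2(v+Ra/3)}\Big).$$

## 4 Proofs

### 4.1 Collisions in an Arbitrary Matrix

**Proof of Lemma 8.** Given $A$, we build a symmetric $n\times n$ matrix $W$ subject to two constraints: $0\le W(p,q)\le\tau(p,q)^2$, and every row has average at most $1/m$. Start from $W=0$. Visit the unordered pairs, including $p=q$, in a fixed order, and raise each entry as far as the constraints allow. Call a row *full* if its final average is $1/m$. If neither row $p$ nor row $q$ is full, then $W(p,q)=\tau(p,q)^2$.

Let $\gamma$ be the fraction of long columns, and $u$ the fraction of columns that are long and whose row of $W$ is not full. Apply Proposition 14 to the latter columns after normalizing them. The average entry of $W$ is then at least
$$\frac{\gamma-u}m+\frac{u^2}m\ge\frac{\gamma-1/4}m.$$
Define $\nu(B)=m\,\mathbb E[W(p_1,q_1)\mathbf 1\{\tau(p_1,q_1)\in B\}]$. Since $\mathbb E\gamma\ge3/4$, its mass lies in $[1/2,1]$. The last claim of the lemma follows from $W\le\tau^2$.

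Write $\tau_{il}=\tau(p_i,q_l)$ and set
$$X_{il}=f_{il}(\tau_{il})\,W(p_i,q_l)/\tau_{il}^2,\qquad X=\sum X_{il},\qquad\Lambda=\sum\lambda_{il},$$
with $X_{il}=0$ if $\tau_{il}=0$. Then $X_{il}\le f_{il}(\tau_{il})\le1$ and $X_{il}\le\lambda_{il}W(p_i,q_l)$. Also $\mathbb EX=\frac1m\sum\int f_{il}\tau^{-2}d\nu$.

If $(i',l')\ne(i,l)$, at least one of $p_{i'},q_{l'}$ is independent of $(A,p_i,q_l)$. The row constraint therefore gives $\mathbb E[X_{i'l'}\mid A,p_i,q_l]\le\lambda_{i'l'}/m$, so $\mathbb EX^2\le(1+\Lambda/m)\mathbb EX$. By Cauchy–Schwarz,
$$\mathbb E\min(1,X)\ge\mathbb E\frac X{1+X}\ge\frac{(\mathbb EX)^2}{\mathbb EX+\mathbb EX^2}\ge\frac{\mathbb EX}{2+\Lambda/m}.$$
The lemma follows because $X\le\sum f_{il}(\tau_{il})$. ∎

### 4.2 From Small Errors to Large Errors

**Proof of Lemma 9.** Let $a_i=\sigma_iA_{p_i}$, where $A_p$ is column $p$ and the $\sigma_i$ are independent signs. The indices $p_i$ with $x_i\ne0$ are distinct except with probability $\delta/2$. Hence $\|\sum x_ia_i\|^2$ is within $\epsilon$ of $1$ except with probability $3\delta/2$.

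Let $U$ and $V$ be the parts of this sum over odd and even $i$. The vectors $U+V$ and $U-V$ have the same law, and $4\langle U,V\rangle=\|U+V\|^2-\|U-V\|^2$. Therefore
$$\Pr[|\langle U,V\rangle|>\epsilon/2]\le3\delta.$$

Given $(A,U)$, the terms $x_j\langle U,a_j\rangle$ for even $j$ are independent and symmetric. For each $l$, consider the $b$ even indices in $(2b(l-1),2bl]$. Lower $r$ of their coefficients to $x_{2bl}$ and the others to zero. Proposition 15 gives
$$\Pr[|Y_1+\dots+Y_r|>\epsilon/2]\le6\delta,$$
where, given $(A,U)$, the $Y_t$ are independent symmetric copies of
$$Y=\sum_{i\text{ odd}}\sum_l\sigma_i\sigma'_l\,x_ix_{2bl}\,\langle A_{p_i},A_{q_l}\rangle$$
and the $\sigma'_l$ are new independent signs.

Let $P=\Pr[|Y|>\epsilon/(2r)\mid A,U]$. The sum exceeds $\epsilon/2$ in magnitude if all $Y_t$ exceed $\epsilon/(2r)$ in magnitude and have the same sign. By Jensen's inequality,
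$$6\delta\ge2\,\mathbb E[(P/2)^r]\ge2(\mathbb EP/2)^r,$$
so $\mathbb EP\le6e^{-d/r}$.

Now fix $A$ and all column indices, leaving only the signs random. Then $\mathbb EY^2\ge Q_b(x)/4$, since $|\langle A_p,A_q\rangle|\ge\tau(p,q)/2$. Khintchine's inequality in each family of signs, with Minkowski's inequality, gives $\mathbb EY^4\le9(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $Y^2\ge\mathbb EY^2/2$ with probability at least $1/36$. If $Q_b(x)\ge4\epsilon^2/r^2$, this event implies $|Y|>\epsilon/(2r)$. Thus $\Pr[Q_b(x)\ge4\epsilon^2/r^2]\le36\,\mathbb EP$. ∎

### 4.3 Tails of Stacked Projections

**Proof of Lemma 10.** We may take $x$ sorted. Let $\eta_{\rho i}$ indicate that column $i$ uses row $\rho$, and let $\sigma_{\rho i}$ be the sign there. Rows are sampled without replacement, so a product of distinct $\eta_{\rho i}$ has expectation at most the product of the expectations. We call this the *product bound*.

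A *collision* is a row shared by two columns $i<j$. The quantity $(\|Ax\|^2-1)/(2\epsilon)$ is the sum over collisions of $\sigma_{\rho i}\sigma_{\rho j}t_rx_ix_j/\epsilon$, where $r$ is the block of $\rho$. Two columns have $\kappa_r$ collisions in block $r$ on average, even after conditioning on either column. Put
$$c_{ijr}=\min(1,t_rx_ix_j/\epsilon),\qquad v_j=\sum_r\kappa_r\sum_{i<j}c_{ijr}^2,\qquad u_j=d^2v_j,$$
where the inner sum runs over $i$ with $j$ fixed. Proposition 11 gives $\sum_jv_j\le1/(4d)$.

Each $v_j$ is much smaller than this total. For $i\le i'<j$ we have $c_{ijr}c_{i'jr}\le c_{i,i'+1,r}$, and so
$$\Big(\sum_{i:\,i<j}c_{ijr}^2\Big)^2\le2\sum_{i,l:\,i<l}c_{ilr}^2.$$
Cauchy–Schwarz over $r$ now gives $v_j^2\le2\delta\sum_lv_l\le\delta$. Hence
$$u_j<1,\qquad\sum_ju_j^4\le d^7\delta^{3/2}. \tag{5}$$

*Large collisions ($c_{ijr}=1$).* Their expected number is at most $1/(4\Phi(1))\le\delta/2$. So there are none, except with probability $\delta/2$.

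*Medium collisions ($1/d<c_{ijr}<1$).* Given column $j$, its expected number of medium collisions with earlier columns is at most $u_j$. By the product bound, it has four or more with probability at most $u_j^4$.

Let $G_j$ be the largest $c_{ijr}$ among these collisions, or $0$ if there are none. For medium $c$ we have $e^{dc}-1\le d\,\Phi(c)$, so
$$\mathbb E[e^{dG_j}\mid\text{earlier columns}]\le1+d\sum_r\kappa_r\sum_{i:\,i<j}\Phi(c_{ijr}).$$
Thus $\mathbb Ee^{d\sum G_j}\le e^{d/4}$, and $\Pr[\sum G_j>3]\le\delta^2$. Outside these events, medium collisions contribute at most $9$ in magnitude.

*Small collisions ($c_{ijr}\le1/d$).* Let $D_j$ be the signed sum of the small collisions of column $j$ with earlier columns. Sums over $i$ below run over those $i<j$ for which $c_{ijr}$ is small. Condition on column $j$ and average over the other signs. The product bound, and the monotonicity of $(\cosh\lambda c-1)/c^2$ in $c$, give
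$$\mathbb Ee^{\lambda D_j}\le\exp\Big(\sum_r\kappa_r\sum_i(\cosh\lambda c_{ijr}-1)\Big)\le\exp\big(u_j(\cosh(\lambda/d)-1)\big).$$
If $u_j=0$ then $D_j=0$. Otherwise take $\lambda=d\log(1/u_j)$, for which the right side is at most $e^{1/2}$. This gives $\Pr[|D_j|>4/d]\le4u_j^4$.

Given the earlier columns, $D_j$ is symmetric with variance
$$V_j=\sum_r\frac{s_r}{m_r}\sum_{\rho\in\text{block }r}\Big(\sum_ic_{ijr}\eta_{\rho i}\sigma_{\rho i}\Big)^2.$$
On expanding the squares, the diagonal terms always sum to at most $v_j$. The remaining part is centered, and its variance is at most
$$2\sum_r\frac1{m_r}\Big(\kappa_r\sum_ic_{ijr}^2\Big)^2\le2\delta v_j^2,$$
because $1/m_r\le\kappa_r\le\delta$. By Minkowski's inequality, these parts together have $L_2$ norm at most $\sqrt{2\delta}/(4d)$. Chebyshev's inequality gives $\Pr[\sum V_j>1/d]\le2\delta/9$.

By symmetry, the variables $D_j\mathbf 1\{|D_j|\le4/d\}$ are martingale differences with conditional variances at most $V_j$. Proposition 16 with $a=6$, $v=1/d$ and $R=4/d$ shows that, outside the previous events, $|\sum D_j|\le6$ except with probability $2\delta^2$.

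Altogether the error is at most $2\epsilon(9+6)=30\epsilon$. By (5), the exceptional probability is at most $\delta/2+2\delta/9+3\delta^2+5d^7\delta^{3/2}\le\delta$. ∎

## 5 Conclusion

Under the assumptions of Theorem 1 with constant $\theta$, stacked sparse projections need no more rows than any other linear map, up to constants in dimension and distortion. Entropy above $\log(1/\epsilon)$ permits very sparse matrices, and entropy below it can permit fewer rows. Two problems remain open.

- What is the optimal dimension for $h<\log(4d)$, where algebraic constructions can do better (Remark 3)?
- Is there a similar formula when the norm may be estimated by an arbitrary function of $Ax$?

## A Concluding the Main Theorem

Let $z\in\mathcal X$ be $\theta$-spread.

### A.1 The Lower Bound

Let $A$ have $m$ rows and satisfy (1) on $\mathcal X$. The class contains the basis vectors, so Lemma 8 applies. Choose a median $\tau_0\in(0,1]$ of $\nu$, so that $(0,\tau_0]$ and $[\tau_0,1]$ both have mass at least $1/4$. Let $\pi$ be the law of $s=1/\tau$ under $\nu$ conditioned on $[\tau_0,1]$. Part (a) follows from the next claim.

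**Claim 17.** *Either $m\gtrsim\theta^2d\epsilon^{-2}$, or $\int M_s(x,8\epsilon)\,d\pi\lesssim m$ for every $x\in\mathcal X$.*

*Proof.* Put $F(y)=\min\{1,(\tau_0y/(2\epsilon))^2\}$, and let $x\in\mathcal X$.

*Step 1: the lower half of $\nu$.* Let $R=\min\{1,Q_k(x)/(4\epsilon^2)\}$. By Lemma 9 with $b=k$,
$$\mathbb ER\le\frac1{k^2}+216\sum_{r=2}^k\Big(\frac1{(r-1)^2}-\frac1{r^2}\Big)e^{-d/r}\lesssim\frac1{d^2},$$
since $r^{-3}e^{-d/r}\lesssim d^{-3}$. Apply Lemma 8 with
$$\lambda_{il}=F(x_ix_{2kl})/\tau_0^2,\qquad f_{il}(\tau)=\lambda_{il}\tau^2\mathbf 1\{\tau\le\tau_0\}\qquad(i\text{ odd}).$$
Here $\sum f_{il}(\tau(p_i,q_l))\le Q_k(x)/(4\epsilon^2)$. With $\Lambda=\Sigma_k(F,x)/\tau_0^2$ we get $\Lambda/(4(2m+\Lambda))\le\mathbb ER\lesssim d^{-2}$. As $d$ is large, this forces
$$\Sigma_k(F,x)\lesssim m\tau_0^2/d^2. \tag{6}$$

*Step 2: the spread vector.* Suppose that $\tau_0z_{2k}^2<2\epsilon$. Then
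$$\Sigma_k(F,z)\ge\frac{\tau_0^2}{4\epsilon^2}\sum_{i>2k,\ i\text{ odd}}z_i^2\ \sum_lz_{2kl}^2\ge\frac{\tau_0^2}{4\epsilon^2}\cdot\frac\theta2\cdot\frac\theta{2k},$$
and (6) gives the first alternative of the claim. So from now on assume
$$\tau_0z_iz_j\ge2\epsilon\qquad\text{for all }i,j\le2k. \tag{7}$$
Then $\Sigma_k(F,z)\ge k$, so (6) gives $k\lesssim m\tau_0^2/d^2$. By Proposition 12 and (6), every $x\in\mathcal X$ satisfies
$$\sum_{i<j}F(x_ix_j)\le4k\,\Sigma_k(F,x)+2k^2\lesssim m\tau_0^2/d. \tag{8}$$

*Step 3: the upper half of $\nu$.* For $1\le b\le k$ apply Lemma 8 with
$$f_{il}(\tau)=\mathbf 1\{\tau\ge\tau_0,\ \tau x_ix_{2bl}\ge2\epsilon/b\},\qquad\lambda_{il}=b^2F(x_ix_{2bl})/\tau_0^2\qquad(i\text{ odd}).$$
This is allowed because $f_{il}(\tau)/\tau^2\le\min\{\tau_0^{-2},(bx_ix_{2bl}/(2\epsilon))^2\}\le\lambda_{il}$. By Proposition 12 and (8), $\sum\lambda_{il}\lesssim bm/d\le m$.

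If some $f_{il}(\tau(p_i,q_l))$ equals $1$, then $Q_b(x)\ge4\epsilon^2/b^2$. Lemma 9 with $r=b$ therefore gives
$$\int s^2\,\#\{(i,l):i\text{ odd},\ x_ix_{2bl}\ge2s\epsilon/b\}\,d\pi\lesssim me^{-d/b}.$$
For $x=z$ and $b=1$, the count is at least $k^2$ by (7). Hence $k^2\int s^2d\pi\lesssim me^{-d}$. Now apply Proposition 12 to the indicator of $[2s\epsilon/b,\infty)$. For all $x\in\mathcal X$ and $b\le k$ we obtain
$$\int s^2\,\#\{i<j:x_ix_j\ge2s\epsilon/b\}\,d\pi\lesssim b\,m\,e^{-d/b}. \tag{9}$$

*Step 4: summation.* Split $\int M_s(x,8\epsilon)\,d\pi$ according to $c=x_ix_j/(8s\epsilon)$. Inequality (9) counts the pairs with $c\ge1/(4b)$. Let $b_*>d/2$ be the largest power of two not exceeding $k$.

- Pairs with $c\ge1/4$ have $\Phi(c)\le e^d$. They contribute $O(m)$, by (9) with $b=1$.
- For $b=2,4,\dots,b_*$, pairs with $1/(4b)\le c<1/(2b)$ have $\Phi(c)\le e^{d/(2b)}/(2b)$. They contribute $O(me^{-d/(2b)})$, and these bounds sum to $O(m)$.
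- The remaining pairs have $c<1/d$. Since $s\le1/\tau_0$, they satisfy $s^2\Phi(c)\le2d\min\{s^2,(x_ix_j/(8\epsilon))^2\}\le2dF(x_ix_j)/\tau_0^2$. They contribute $O(m)$ by (8). ∎

### A.2 The Upper Bound

Put $\epsilon'=\epsilon/30$ and $M=M(\mathcal X,\epsilon')$. All costs in this subsection are taken at $\epsilon'$. First note that
$$\theta^2\le2\sum_{2k<i\le j}z_i^2z_j^2\le2\sum_{2k\le i<j}z_i^2z_j^2,$$
where we replaced $z_i$ by $z_{i-1}$. Hence, by Proposition 11,
$$M_s(z)\ge\begin{cases}450\,\theta^2d\epsilon^{-2}&\text{if }s\epsilon'\ge z_{2k}^2\\ s^2/(2\delta)&\text{otherwise.}\end{cases} \tag{10}$$
In particular $M>0$.

Assume $M\le\theta^2d\epsilon^{-2}$, and choose $\pi$ with $\int M_s(x)\,d\pi\le2M$ on $\mathcal X$. The set $\{s:M_s(z)\le4M\}$ has probability at least $1/2$. Condition $\pi$ on this set. Then $\int M_s(x)\,d\pi\le4M$ on $\mathcal X$, and (10) shows that $s^2\le8\delta M$ almost surely.

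For integers $a\ge0$ put
$$\pi_a=\pi([2^a,2^{a+1})),\qquad n_a=\lfloor2^{a+2}\pi_a\rfloor,\qquad T=\sum_an_a2^{-a-1}\in[1,2].$$
At level $a$ take $n_a$ blocks with $s_r=1$, $t_r=2^{-a-1}/T$ and $m_r=\lceil512Mt_r\rceil$. There are finitely many blocks, and their weights sum to $1$. Level $a$ has total weight at most $2\pi_a$, and its blocks satisfy $s\le1/t_r\le4s$ for all $s\in[2^a,2^{a+1})$. Proposition 11 gives
$$\sum_r\kappa_r\sum_{i<j}\Phi(t_rx_ix_j/\epsilon')\le\frac{\sum_rt_rM_{1/t_r}(x)}{512M}\le\frac{2\cdot16\cdot4M}{512M}=\frac14.$$
Similarly,
$$\sum_r\kappa_r\le\sum_r\frac1{512Mt_r}\le\frac{\max_rt_r^{-2}}{512M}\le\frac{16\cdot8\delta M}{512M}\le\delta.$$
Lemma 10 at $\epsilon'$ yields (1). The last display also shows that $512Mt_r\ge1$, so there are at most $1024M$ rows. This proves (b).

Finally, the lower bound in (4) follows from (a) and $M(\mathcal X,8\epsilon)\le d\epsilon^{-2}$. The upper bound follows from (b) when it applies, and from the dense sign matrix [1] otherwise. ∎

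### A.3 Single Vectors

**Proof of Corollary 4.** (a) Let $M=M(\langle z\rangle,8\epsilon)=\inf_sM_s(z,8\epsilon)$. If $M>\theta^2d(240\epsilon)^{-2}$, Theorem 1(a) gives $m\gtrsim\theta^2d\epsilon^{-2}$. The sign matrix with all entries nonzero then suffices [1].

Otherwise $m\gtrsim M$. By Proposition 11, some integer $s$ has $M_s(z,8\epsilon)\le8M$. Inequality (10), with $240\epsilon$ in place of $\epsilon$, gives $s^2\le16\delta M$. Lemma 10 now applies to one block with sparsity $s$ and $\lceil32M\rceil$ rows.

(b) We have $\sum z_i^4\le\min\{\epsilon,1/(8d)\}$. By Cauchy–Schwarz, $z$ is $\frac12$-spread. By Markov's inequality, the entries with $z_i^2\le2\epsilon$ have total square at least $1/2$. Using only these entries, for every $s\ge1$,
$$M_s(z,8\epsilon)\ge\frac d{64\epsilon^2}\cdot\frac12\Big(\frac14-\frac1{8d}\Big).$$
Theorem 1(a) and [1] finish the proof. ∎

## B Concluding the Entropy Theorem

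For $\alpha\ge2$ we have $\mu\ge1/2$, and the class contains the class for $\alpha=2$. Both claims then follow from the case $\alpha=2$ and [1]. So assume $\beta=1-\alpha\in[-1,1]$.

Put $\mu(y)=g(2h)/g(2y)$, so that $\mu(h)=1$ and $\mu(L)=\mu$. The flat vector on $4k$ coordinates lies in $\mathcal X$ and is $\frac12$-spread.

### B.1 Upper Bounds

Let $x\in\mathcal X$ and $y_{ij}=-\log(x_i^2x_j^2)$ for nonzero entries. Rényi entropy is additive on products, so Proposition 13(iii) gives $\sum_{i,j}x_i^2x_j^2\,g(y_{ij})\le g(2h)$. For $i\ne j$ we have $y_{ij}\ge\log4$. Hence Proposition 13(ii) gives $\min(1,e^{y_{ij}-2y})\le\frac43g(y_{ij})/g(2y)$ for every $y>0$. Therefore
$$\sum_{i<j}\min(x_i^2x_j^2,e^{-2y})\le\mu(y). \tag{11}$$

Let $\pi$ be uniform on $\{1,2,4,\dots,S\}$, where $S=2^{J-1}$. For a pair $i<j$ put $P=30x_ix_j/\epsilon$. By Proposition 11,
$$s^2\Phi(P/s)\le d\min(s^2,P^2)+e^d\min(s^2,P^3/s).$$
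Summed over the support of $\pi$, the last minimum is at most $4\min(S^2,P^2)$. Thus
$$\int M_s(x,\epsilon/30)\,d\pi\le\frac{900}{\epsilon^2}\Big(d+\frac4{\delta J}\Big)\sum_{i<j}\min(x_i^2x_j^2,S^2\epsilon^2). \tag{12}$$

For (a), take $J=\lceil\ell/2\rceil$, so that $S^2\epsilon^2\le e^{-(2L-\ell)}$. Since $\ell\le L$ and $\beta\ell\le1$, Proposition 13(i) gives $g(2L)\le(1+e)g(2L-\ell)$. By (11), the sum in (12) is at most $(1+e)\mu$. The upper bound follows from (4) and [1].

For (b), take $J=1$ to get $M_1(x,\epsilon/30)\lesssim\mu/(\delta\epsilon^2)$. Proposition 13(ii) shows that $\mu\epsilon^{-2}\ge1$. So Lemma 10 applies to one block of sparsity $1$ with $O(\mu/(\delta\epsilon^2))$ rows. The other branch is again [1].

### B.2 Hard Vectors

**Claim 18.** *For every $y\in[h,L]$, some $x^y\in\mathcal X$ has at most $\epsilon^{-2}$ nonzero entries and $\Omega(e^{2y}\mu(y))$ pairs $i<j$ with $x^y_ix^y_j\ge e^{-y}/2$.*

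*Proof.* For $t\ge h$ put $N_t=\lfloor e^tg(h)/(4g(t))\rfloor$. By Proposition 13(ii), the number being rounded is at least $3e^h/16\ge2$. Take $N_t$ squared entries equal to $e^{-t}$, with total $\omega\le1/4$, and one squared entry $1-\omega$. We have $g(u)\le e^u-1$ and $g(t)\ge1/2$, so
$$(1-\omega)\,g\Big(\log\frac1{1-\omega}\Big)+\omega g(t)\le\omega+\omega g(t)\le3\omega g(t)\le g(h).$$
By Proposition 13(iii), this vector lies in $\mathcal X$. It has at most $e^t$ nonzero entries.

If $\beta h\le1$, take $t=2y$ and pair the large entry with each small one. This gives $N_{2y}\gtrsim e^{2y}\mu(y)$ pairs, because $g(2h)\le(1+e)g(h)$.

If $\beta h>1$, take $t=y$ and pair the small entries with each other. Since $g(u)^2/g(2u)=\tanh(\beta u/2)/\beta$, the number of pairs is
$$\binom{N_y}2\gtrsim e^{2y}\frac{g(h)^2}{g(y)^2}\ge\tanh(1/2)\,e^{2y}\mu(y).\qquad∎$$

By Proposition 11, these vectors satisfy
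$$\epsilon^2M_s(x^y,8\epsilon)\gtrsim\begin{cases}d\,\mu(y)&\text{if }16s\epsilon\ge e^{-y}\\ \mu(y)/\delta&\text{if }e^{-y-1}\le16s\epsilon\le e^{-y}.\end{cases} \tag{13}$$
Let $\mathcal X'\subseteq\mathcal X$ be the class generated by the $x^y$ and the flat vector on $4k$ coordinates. Since $n\ge\epsilon^{-4}/\delta$, Theorem 1(a) applies to $\mathcal X'$ with $\theta=1/2$.

### B.3 Lower Bound for All Matrices

Suppose that $\int M_s(x,8\epsilon)\,d\pi\le B\epsilon^{-2}$ on $\mathcal X'$. For $y=L$, the first case of (13) covers every $s\ge1$. Hence $B\gtrsim d\mu$.

For $y=h$, the first case gives $\pi(16s\epsilon\ge e^{-h})\lesssim B/d$. Every other $s\ge1$ falls under the second case for some $y\in\{h,h+1,\dots\}$ with $y\le L$. Each such interval has probability $O(\delta B/\mu(y))$. Therefore
$$1\lesssim\frac Bd+\frac{\delta B}\mu\sum_y\frac{g(2y)}{g(2L)}.$$
The sum has at most $L$ terms, each at most $1$. For $\beta>0$, Proposition 13(i) bounds the terms by $e^{-2\beta(L-y)}$, so the sum is also $O(1/\beta)$. It is thus $O(\ell)$, and $B\gtrsim\min\{d,\mu/(\delta\ell)\}$.

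Together with $B\gtrsim d\mu$ and Theorem 1(a), this proves Theorem 5(a).

### B.4 Lower Bound for a Fixed Sparsity

Let $A$ be a sparse sign matrix with $m$ rows and sparsity $s$ that satisfies (1) on $\mathcal X'$. We may assume that $m\le d\epsilon^{-2}$, so $m/n\le1/32$. We may also assume the second alternative of Claim 17, since the first already gives the required bound. We show that the measure $\pi$ from that claim can be replaced by a point mass.

Put $a=\max(1/s,1/\sqrt m)$. For distinct columns, $\tau$ is a multiple of $1/s$. If they share $N$ rows, then $\mathbb EN^2\le s^2/m+s^4/m^2$, and so
$$\mathbb E\tau^4\le3\,\mathbb EN^2/s^4\le6a^2/m.$$
The last part of Lemma 8 now gives
$$\nu(\tau>8a)\le\frac6{64}+\frac mn\le\frac18,\qquad\nu(\tau<a/8)\le\frac1{64}.$$
Hence $\tau_0\ge a/8$, and $\pi$ gives mass at least $1/8$ to $[1/(8a),8/a]$. By Proposition 11, the single value $s_0=8/a$ satisfies $M_{s_0}(x,8\epsilon)\lesssim m$ on $\mathcal X'$.

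This $s_0$ falls either under the first case of (13) with $y=h$, or under the second case with some $y\in[h,L]$. Thus $m\epsilon^2\gtrsim\min\{d,\mu/\delta\}$, which proves Theorem 5(b). ∎
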